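# Sharp Eigenvalue-Counting Rates under Operator-Norm Quadratic-Form Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\in\mathbb R^{p\times n}$ have independent columns with a common second-moment matrix $\Sigma$. Assume that $\Sigma$ and $\Sigma^{-1}$ are bounded, that $p/n$ stays away from $0$, $1$ and $\infty$, and that
$$\|x_i^\top Bx_i-\operatorname{Tr}(\Sigma B)\|_{L^q}\le\varepsilon n|B|_{\rm op},\qquad Cn^{-1/2}\le\varepsilon\le c .$$
For $q=1,2$, Louart's comparison theorem approximates the trace of the resolvent of $\frac1nXX^\top$, at a fixed distance from $[0,\infty)$, with error $O(n\varepsilon^q)$. We show that this rate cannot be carried to the spectrum. The worst-case error in the eigenvalue counting function has exact order $n\varepsilon^{2q/(2+q)}$ for $1\le q\le2$, and $n\varepsilon$ for $q>2$. The lower bound holds for every deterministic approximation based on second moments. At a fixed energy where the deterministic density is bounded below, the mean error drops to $O(n\varepsilon^q)$ for $q<2$, which is again sharp, and to $O(n\varepsilon^2\log^5n)$ for $q=2$.

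## Introduction

We ask how accurately moments of quadratic forms locate the eigenvalues of a sample second-moment matrix. Let $X=(x_1,\dots,x_n)\in\mathbb R^{p\times n}$ have independent columns with $\mathbb E[x_ix_i^\top]=\Sigma$. Put $G^z=(\frac1nXX^\top-zI_p)^{-1}$ and
$$M_{\rm op}^{(q)}:=\sup_{i\in[n],\ |B|_{\rm op}\le1}\|x_i^\top Bx_i-\operatorname{Tr}(\Sigma B)\|_{L^q},\qquad \varepsilon_q:=\frac{M_{\rm op}^{(q)}}n .$$

In proportional dimensions, $\varepsilon_q\to0$ is the type of hypothesis under which Bai–Zhou [BZ08] and Yaskov [Yas16] extended the Marchenko–Pastur theorem [MP67] to dependent coordinates. Louart [Lou] made this theory quantitative. For bounded $\Sigma$ and $p\asymp n$, his operator norm comparison with the deterministic equivalent $\tilde G^z$ gives
$$\|\operatorname{Tr}(G^z-\tilde G^z)\|_{L^q}=O(1+n\varepsilon_q^q),\qquad q\in\{1,2\},\tag{0.1}$$
for $z$ in a fixed compact subset of $\mathbb C\setminus[0,\infty)$. That work does not address the approach to the spectrum. The optimal local laws [FMPW26, MM26] do reach the spectrum, but they assume concentration in the Hilbert–Schmidt normalization, which is a much stronger requirement.

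Here we determine how much of (0.1) survives for the number of eigenvalues below a given energy. In the worst case, the exponent $q\in[1,2]$ must be replaced by $2q/(2+q)$. For instance, every modulus $M^{(q)}_{\rm op}$ can have the Gaussian order $\sqrt n$, so that (0.1) is $O(1)$, while the counting function is off by order $\sqrt n$. The loss is confined to energies where the deterministic density is small. Elsewhere the exponent $q$ is restored, up to logarithms when $q=2$.

The lower bound uses a small group of spiked coordinates sharing a random radius. For the upper bounds, we insert the columns one at a time while withdrawing a complex scalar that stands in for the missing columns. Where the density is bounded below, we add two ingredients. The noncommutative Grothendieck inequality turns the operator modulus into a weighted Hilbert–Schmidt modulus with an unknown weight. A small number of complex rank-one corrections then keep the mean imaginary part of the resolvent bounded in every direction, so the weight does no harm.

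Section 1 contains the statements and their relation to earlier work. Section 2 proves the main lower bound. Sections 3 and 4 give the deterministic and probabilistic parts of the upper bounds. The appendix states the results that we quote.

## Notation

We write $|\cdot|$, $|\cdot|_{\rm op}$ and $|\cdot|_{\rm HS}$ for the Euclidean, operator and Hilbert–Schmidt norms. Set $\mathbf i=\sqrt{-1}$, $\Im B=(B-B^*)/2\mathbf i$ and $\langle B\rangle=\frac1n\operatorname{Tr}B$. A scalar added to a matrix means that multiple of the identity.

Let $\tilde\mu$ be the deformed Marchenko–Pastur law, whose Stieltjes transform is $\frac1p\operatorname{Tr}\tilde G^z$, and let $\tilde f$ be its density on $(0,\infty)$; see Theorem A.1. If $\lambda_1,\dots,\lambda_p$ are the eigenvalues of $\frac1nXX^\top$, put
$$N(E):=\#\{j:\lambda_j\le E\},\qquad \tilde N(E):=p\,\tilde\mu((-\infty,E]).$$
The constants $c,C>0$ and those in $O(\cdot)$ and $\asymp$ depend only on $q$ and on the parameter $\kappa$ below.

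## 1. Main results and examples

Throughout, for a fixed $\kappa>1$,
$$\kappa^{-1}\le p/n\le\kappa,\qquad |p/n-1|\ge\kappa^{-1},\qquad \kappa^{-1}I_p\preceq\Sigma\preceq\kappa I_p.\tag{1.1}$$
The columns need not be centered or identically distributed. Set
$$\gamma_q:=\frac{2(q\wedge2)}{2+(q\wedge2)} .$$

### 1.1. Lower bounds

**Example 1.1 (A spiked block with a random radius).** Let $p=\lfloor n/2\rfloor$ and $1\le d<p$. Let $g\in\mathbb R^d$ and $g'\in\mathbb R^{p-d}$ be standard Gaussian vectors, let $r\ge0$ have mean one, and take all three independent. The columns are independent copies of
$$x=(\sqrt{10\,r}\,g,\ g').$$
They are centered, and $\Sigma=\operatorname{Diag}(10I_d,I_{p-d})$ whatever the law of $r$.

**Theorem 1.2 (Lower bound for every second-moment approximation).** Fix $q\in[1,\infty)$ and let $Cn^{-1/2}\le\varepsilon\le c$. There are two laws $P_0,P_1$ as in Example 1.1, with the same $\Sigma$ and with $\varepsilon_q\le\varepsilon$, and an energy $E\in[10,30]$, such that
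$$\mathbb E_0N(E)-\mathbb E_1N(E)\ge c\,n\varepsilon^{\gamma_q}.$$

Thus any prediction of $N(E)$ computed from $(n,\Sigma)$, including $\tilde N(E)$, has mean error at least $\frac c2n\varepsilon^{\gamma_q}$ under one of the two laws. The same example limits how the constant in (0.1) can depend on $\Im z$.

**Corollary 1.3 (At least cubic growth near the axis).** For large $n$, there are two laws as in Example 1.1, with the same $\Sigma$ and with $M^{(q)}_{\rm op}=O(\sqrt n)$ for every fixed $q$, having the following property. If $0\le\beta\le3$ and both laws satisfy
$$|\mathbb E\operatorname{Tr}(G^z-\tilde G^z)|\le B(\Im z)^{-\beta}\qquad(10\le\Re z\le30,\ 0<\Im z\le1),$$
then $B\ge c\,n^{(3-\beta)/4}$. In particular, (0.1) cannot hold with a constant $O((\Im z)^{-\beta})$ for any $\beta<3$.

### 1.2. Matching upper bounds

**Theorem 1.4 (Uniform comparison).** Under (1.1), for every $q\ge1$,
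$$\mathbb E\sup_{E\in\mathbb R}|N(E)-\tilde N(E)|=O\big(n\varepsilon_q^{\gamma_q}+\log n\big).$$

**Theorem 1.5 (Comparison where the density is bounded below).** Assume (1.1), and let $E>0$ satisfy $\tilde f(E)\ge\kappa^{-1}$. Then
$$\mathbb E|N(E)-\tilde N(E)|=\begin{cases}O(n\varepsilon_q^q+\log n),&1\le q<2,\\ O(n\varepsilon_2^2\log^5n+\log n),&q=2.\end{cases}$$

**Proposition 1.6 (Sharpness of the exponent $q$).** Let $1\le q\le2$ and $Cn^{-1/2}\le\varepsilon\le c$. If $q=2$, assume also that $\varepsilon\ge Cn^{-1/2}\log^{5/2}n$. For $p=\lfloor n/2\rfloor$, there are i.i.d. centered columns with $\Sigma=I_p$, $\varepsilon_q\le\varepsilon$ and
$$\mathbb EN(1)-\tilde N(1)\ge c\,n\varepsilon^q .$$

### 1.3. Rates and comparison with earlier results

The table lists the resulting upper bounds when $\varepsilon_q\le\varepsilon$ and $Cn^{-1/2}\le\varepsilon\le c$. The worst-energy rates are attained.

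| Moment order | Resolvent trace, $z$ fixed [Lou] | $N(E)$, worst energy | $N(E)$, density bounded below |
|---|---|---|---|
| $q=1$ | $n\varepsilon$ | $n\varepsilon^{2/3}$ | $n\varepsilon$ |
| $q=2$ | $n\varepsilon^2$ | $n\varepsilon$ | $n\varepsilon^2\log^5n$ |
| $q=2$, $\varepsilon\asymp n^{-1/2}$ | $1$ | $\sqrt n$ | $\log^5n$ |

For Kolmogorov rates with independent entries, see Götze–Tikhomirov [GT11]. For dependent coordinates and a general well-conditioned $\Sigma$, Chouard [Cho22] obtained the rate $n^{-1/70}$ under Lipschitz concentration. His hypotheses imply $M^{(2)}_{\rm op}=O(\sqrt n)$, and under (1.1) this bound alone gives the rate $n^{-1/2}$ by Theorem 1.4.

Fan–Ma–Paquette–Wang [FMPW26] and Ma–Misiakiewicz [MM26] prove optimal local laws on regular spectral domains. They assume that centered quadratic forms are at most $n^{o(1)}|B|_{\rm HS}$ with overwhelming probability. Examples in [FMPW26, Section 2.6] show that the qualitative Bai–Zhou condition does not imply rigidity. To our knowledge, neither of the sharp exponents $\gamma_q$ and $q$ was known for the operator modulus. Theorem 1.5 shows that a variance bound in operator norm, of Gaussian order, already gives polylogarithmic counting error at a bulk energy.

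Several ingredients are borrowed. Random radii appear in [EK09] and in the radial mixture example of [Lou]. The Schur reduction in Section 2 is standard for spiked models [Pau07]. Inserting columns while adapting a deterministic shift is the interpolation of Cheng–Montanari [CM24], used there at negative spectral parameters. Its complex version is a discrete analogue of the random characteristics of von Soosten–Warzel [vSW19]. Lemma 3.2(ii) is a form of Pleijel's estimate [Ple63].

The lower bounds apply a fortiori to the heterogeneous profiles of [Lou]. Our upper bounds cover only a common profile, and we do not obtain the exponent $q$ at spectral edges.

## 2. The spiked block with a random radius

In this section we work with Example 1.1 and put $\delta=d/n$. The $d$ largest eigenvalues form a cluster whose width has order $\|r\|_{L^2}\sqrt\delta$. Changing this width by a constant factor therefore moves a fixed fraction of the cluster past a given energy.

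### 2.1. The modulus and the width of the cluster

Conditionally on $r$, the column is Gaussian, with a covariance $\Sigma_r$ satisfying $|\Sigma_r|_{\rm HS}\le10r\sqrt d+\sqrt p$. Let $|B|_{\rm op}\le1$. The conditionally centered quadratic form has $L^q$ norm $O(|\Sigma_r|_{\rm HS})$, by the Gaussian variance formula and hypercontractivity. Also $|\operatorname{Tr}((\Sigma_r-\Sigma)B)|\le10d|r-1|$. Hence
$$M^{(q)}_{\rm op}=O\big(\sqrt n+d\,\|r-1\|_{L^q}\big).\tag{2.1}$$

**Lemma 2.1 (Upper tail of the cluster).** There are absolute constants $c_0,C_0>0$ and energies $E_s\in[10,30]$, $0<s\le\delta^{-1/2}$, with the following properties. The energies do not depend on the law of $r$, and $E_s-E_{s'}\asymp(s-s')\sqrt\delta$ for $s>s'$. If $v:=\|r\|_{L^2}<\infty$ and $r\le v/\sqrt\delta$ almost surely, then
$$\mathbb E[p-N(E_s)]\le C_0\frac{v^2}{s^2}\,d+pe^{-cn}.$$
If in addition $s\le c_0v$, then
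$$\mathbb E[p-N(E_s)]\ge c_0d-pe^{-cn}.$$

*Proof.* The two row blocks of $X/\sqrt n$ are $\sqrt{10}\,UR^{1/2}$ and $Y$. Here $R=\operatorname{Diag}(r_1,\dots,r_n)$, and $U,Y$ have independent $\mathcal N(0,1/n)$ entries. For $E\ge10$, define
$$\phi_E(t)=\Big(1-\frac{t\wedge4}E\Big)^{-1},\qquad \Phi_E=\phi_E(Y^\top Y),\qquad \psi(E)=\mathbb E\langle\Phi_E\rangle .$$
Then $I_n\preceq\Phi_E\preceq2I_n$, and $\psi$ is nonincreasing and $O(1)$-Lipschitz. Define $E_s\in[10,30]$ by
$$E_s/10-\psi(E_s)=s\sqrt\delta .$$
These energies have the stated spacing.

Fix $E=E_s$, and set $Q=R^{1/2}\Phi_ER^{1/2}$ and $Z=UQU^\top-\psi(E)$. Since $\mathbb E|Y|_{\rm op}\le1+2^{-1/2}$, Gaussian concentration gives $|Y|_{\rm op}\le2$ with probability at least $1-e^{-cn}$. On that event, the block $YY^\top-E$ of $\frac1nXX^\top-E$ is negative definite. Its Schur complement is
$$10\,UR^{1/2}\big(I_n-Y^\top Y/E\big)^{-1}R^{1/2}U^\top-E=10\,(Z-s\sqrt\delta).$$
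Thus $p-N(E)$ is the number of eigenvalues of $Z$ above $s\sqrt\delta$.

Write $Z=Z_0+(\langle Q\rangle-\psi(E))$, where $Z_0=UQU^\top-\langle Q\rangle$. Conditionally on $(R,Y)$, Wick's formula gives $\mathbb EZ_0=0$ and
$$\mathbb E\operatorname{Tr}Z_0^2=\frac{d(d+1)}{n^2}\operatorname{Tr}Q^2,\qquad \mathbb E\operatorname{Tr}Z_0^4=O\Big(\frac{d^3(\operatorname{Tr}Q^2)^2+d^4\operatorname{Tr}Q^4}{n^4}\Big).$$
For the last bound, centering removes the pairings internal to a factor, so each remaining pairing contributes $(\operatorname{Tr}Q^2)^2$ or $\operatorname{Tr}Q^4$. Only one pairing leaves all four row indices free, and it contributes $\operatorname{Tr}Q^4$.

We have $R\preceq Q\preceq2R$, $\mathbb Er^4\le v^4/\delta$ and $n\delta\ge1$. Therefore
$$\mathbb E\operatorname{Tr}Q^2\ge nv^2,\qquad \mathbb E(\operatorname{Tr}Q^2)^2=O(n^2v^4),\qquad \mathbb E\operatorname{Tr}Q^4=O(nv^4/\delta).$$
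Next,
$$\langle Q\rangle-\psi(E)=\frac1n\sum_i(r_i-1)(\Phi_E)_{ii}+\big(\langle\Phi_E\rangle-\psi(E)\big)$$
is centered. Conditioning on $Y$ shows that the first term has fourth moment $O(v^4/n^2)$. The second is an $O(n^{-1/2})$-Lipschitz function of the singular values of $Y$, hence of $Y$ in Hilbert–Schmidt norm. Its fourth moment is $O(n^{-4})$ by Gaussian concentration.

Let $\xi$ be a uniformly chosen eigenvalue of $Z/(v\sqrt\delta)$. We have shown that
$$\mathbb E\xi=0,\qquad\mathbb E\xi^2\ge1,\qquad\mathbb E\xi^4=O(1).$$
Chebyshev's inequality gives $\mathbb P(\xi>s/v)\le C_0v^2/s^2$. Hölder's inequality gives $\mathbb E\xi_+=\frac12\mathbb E|\xi|\ge c$, and the Paley–Zygmund inequality then gives $\mathbb P(\xi>c_0)\ge c_0$. ∎

### 2.2. Choice of the radius

*Proof of Theorem 1.2.* Fix an absolute constant $w$ so large that $v=\sqrt{1+w^2}$ satisfies $4C_0/(c_0v)^2\le c_0/4$. Under $P_0$, take $r=1$. Under $P_1$, take $r=1+a$ with probability $b/(a+b)$ and $r=1-b$ otherwise, where
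$$(a,b)=\Big(\frac w{2\sqrt\delta},\,2w\sqrt\delta\Big)\quad\text{if }q<2,\qquad (a,b)=(w^2,1)\quad\text{if }q\ge2 .$$
Then $\mathbb Er=1$ and $\mathbb Er^2=1+ab=v^2$. For small $\delta$, we also have $0\le r\le v/\sqrt\delta$. Applying Lemma 2.1 to both laws gives, for large $n$,
$$\mathbb E_0N(E_s)-\mathbb E_1N(E_s)\ge c_0d/2,\qquad c_0v/2\le s\le c_0v.\tag{2.2}$$

If $q<2$, then $\mathbb E|r-1|^q\le ba^{q-1}+b^q=O(\delta^{1-q/2})$. If $q\ge2$, then $r$ is bounded. In both cases, (2.1) gives
$$\varepsilon_q=O\big(n^{-1/2}+\delta^{1/\gamma_q}\big).$$
It remains to choose $d=\lfloor c'n\varepsilon^{\gamma_q}\rfloor$ with $c'$ small. ∎

*Proof of Corollary 1.3.* Use the two laws constructed for $q\ge2$, with $d=\lceil\sqrt n\rceil$. Put $h=\sqrt\delta\asymp n^{-1/4}$ and $W=\mathbb E_0N-\mathbb E_1N$.

By (2.2), $W\ge c_0d/2$ on an interval of length $\asymp h$. By Lemma 2.1, $W\le c_0d/4$ on $[E_{s_1},E_{s_1+1}]$ for a large constant $s_1$. Choose a smooth $\varphi$ whose derivative is a probability density on the first interval minus a probability density on the second. We can arrange that $\varphi$ is supported in an interval of length $O(h)$ and that $\varphi^{(j)}=O(h^{-j})$ for $j\le4$. Then $|\int\varphi\,dW|\ge c_0d/4$.

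Let $\chi$ be a smooth cutoff supported in $[-1,1]$ and equal to one near zero, and set
$$\hat\varphi(x+\mathbf iy)=\chi(y/h)\sum_{j=0}^3\varphi^{(j)}(x)\frac{(\mathbf iy)^j}{j!}.$$
Then $\bar\partial\hat\varphi=O(|y|^3h^{-4})$, with support in a box of sides $O(h)$. By hypothesis, the Stieltjes transform of $dW$ is at most $2B|y|^{-\beta}$ there. The Cauchy–Pompeiu formula $\varphi(\lambda)=\frac1\pi\int\bar\partial\hat\varphi(z)(\lambda-z)^{-1}\,dx\,dy$ now gives $d=O(Bh^{1-\beta})$, which is the claim. ∎

## 3. Deterministic estimates

Let $\mathcal I$ be the interval of Theorem A.1, which is bounded away from $0$ and $\infty$ by (1.1). Fix $E\in\mathcal I$, and set
$$y_i=\frac{\Sigma^{-1/2}x_i}{\sqrt n},\qquad D=-E\Sigma^{-1},\qquad A=D+\sum_{i=1}^ny_iy_i^\top .$$
By Sylvester's law of inertia, $N(E)$ is the number of nonpositive eigenvalues of $A$. The spectrum of $D$ lies in $[-C,-c]$, and
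$$\mathbb E[y_iy_i^\top]=\frac{I_p}n,\qquad \|y_i^\top By_i-\langle B\rangle\|_{L^q}\le\kappa\varepsilon_q|B|_{\rm op}.\tag{3.1}$$

### 3.1. The initial point

For $\eta>0$, let $m_0$ be the solution with positive imaginary part of
$$m_0=\langle G_0\rangle,\qquad G_0=(D+\Delta-\mathbf i\eta)^{-1},\qquad \Delta=\frac1{1+m_0};$$
see Theorem A.1(iii). Put $\nu=\Im m_0$.

**Lemma 3.1 (Choice of the scale).** For every $0<\delta\le c$, there is $\eta>0$ such that
$$\eta\nu=\delta,\qquad |\Delta|\asymp1,\qquad -\Im\Delta\asymp\nu,\qquad c\eta\le\nu\le C .$$
If $\tilde f(E)\ge\kappa^{-1}$, then also $\nu\asymp1$.

*Proof.* Let $\eta\le c$. We have $-\Im\Delta=|\Delta|^2\nu$, and taking imaginary parts in the equation gives
$$\nu=(\eta+|\Delta|^2\nu)\langle G_0G_0^*\rangle .$$
Thus $|\Delta|^2\langle G_0G_0^*\rangle\le1$, and Cauchy–Schwarz gives $|1-\Delta|=|\Delta m_0|\le\sqrt{p/n}$. Hence $|G_0^{-1}|_{\rm op}=O(1)$, and the same identity yields $\nu\ge c\eta$.

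If $|\Delta|$ is smaller than a small constant, then $|G_0|_{\rm op}=O(1)$, and so $|\Delta|^{-1}=|1+m_0|=O(1)$. Therefore $|\Delta|\asymp1$ and $\nu\le|m_0|=O(1)$. The continuous function $\eta\mapsto\eta\nu$ lies between $c\eta^2$ and $C\eta$, so it takes the value $\delta$.

Now suppose that $\tilde f(E)\ge\kappa^{-1}$. For $\Im\omega<0$, put
$$F(\omega)=\omega-\big(1+\langle(D+\omega)^{-1}\rangle\big)^{-1}.$$
The boundary value $\omega_*=\Delta^E$ of Theorem A.1(ii) satisfies $-\Im\omega_*\ge c$ and $F(\omega_*)=0$. Set $g=\omega_*(D+\omega_*)^{-1}$. As above, $\langle gg^*\rangle=1$ and $|\omega_*|=O(1)$. Since $\Im g=(\Im\omega_*)D|D+\omega_*|^{-2}$,
$$\Re F'(\omega_*)=1-\Re\langle g^2\rangle=2\langle(\Im g)^2\rangle\ge c .$$
The function $F$ is holomorphic and $O(1)$ on the disk of radius $|\Im\omega_*|/2$ about $\omega_*$. For small $\eta$, the equation $F(\omega)=-\mathbf i\eta$ therefore has a solution $\omega=\omega_*+O(\eta)$. By uniqueness, $\omega=\Delta-\mathbf i\eta$. Since $\eta=O(\sqrt\delta)$ is small, this gives $\nu\ge c$. ∎

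### 3.2. Counting with the argument of a determinant

If $\Im L\prec0$, let $\Theta(L)$ be the sum of the arguments of the eigenvalues of $L$, each taken in $(-\pi,0)$. This is a continuous branch of $\arg\det$ on a convex set of matrices.

**Lemma 3.2.**

(i) If $\Im L,\Im L'\preceq-h<0$ and $L-L'$ has rank $j$, then
$$|\Theta(L)-\Theta(L')|\le\pi j,\qquad|\operatorname{Tr}(L^{-1}-L'^{-1})|\le2j/h .$$

(ii) If $|\zeta+\mathbf i\eta|\le\eta/2$ and $m=\langle(A+\zeta)^{-1}\rangle$, then
$$\pi N(E)=-\Theta(A+\zeta)+n\Im(\zeta m)+O(n\eta\,\Im m).$$

*Proof.* (i) The polynomial $s\mapsto\det(L+s(L'-L))$ has degree at most $j$ and no zero on $[0,1]$. Along this segment, the argument of each linear factor changes by less than $\pi$. The difference of the inverses has rank $j$ and norm at most $2/h$.

(ii) It suffices to prove, for real $\lambda$ and $w=\zeta/(\lambda+\zeta)$, that
$$\pi\mathbf 1_{\lambda\le0}+\arg(\lambda+\zeta)=\Im w+O(|w|^2),$$
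and then to sum over the eigenvalues of $A$. If $|\lambda|\le4\eta$, this holds because $|w|\asymp1$. Otherwise $|w|\le3/5$, and the left side equals $-\arg(1-w)$. ∎

## 4. Probabilistic estimates

### 4.1. Inserting the columns one at a time

Fix $q\in[1,2]$ with $\varepsilon_q<\infty$, and let
$$C\frac{\log n}n\le\delta\le c.\tag{4.1}$$
Take $\eta,\nu,m_0,\Delta$ from Lemma 3.1. By increasing $C$, we may assume that $n\eta$ exceeds any given constant. For $0\le k\le n$, put
$$\eta_k=\eta+\Big(1-\frac kn\Big)|\Im\Delta|,\qquad \rho_k=\frac{\nu}{n\eta_k}.$$
Comparison with integrals gives
$$\sum_{k=0}^n\eta_k^{-2}=O(n/\delta),\qquad\sum_{k=0}^n\rho_k=O(\log n).\tag{4.2}$$

We construct complex symmetric matrices
$$L_k=D+\zeta_k+\sum_{j\le k}F_j,\qquad \zeta_0=\Delta-\mathbf i\eta .$$
They are adapted to a filtration $(\mathcal F_k)$ for which $y_k$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$. Write $\mathbb E_k$ for expectation given $\mathcal F_k$, and set
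$$G_k=L_k^{-1},\qquad m_k=\langle G_k\rangle,\qquad\Delta_k=\frac1{1+m_{k-1}},\qquad H_k=\Big(L_{k-1}-\frac{\Delta_k}n\Big)^{-1}.$$
Step $k$ is of one of three kinds:

- An *ordinary* step has $\zeta_k=\zeta_{k-1}-\Delta_k/n$ and $F_k=y_ky_k^\top$.
- A *substitution* has $\zeta_k=\zeta_{k-1}-\Delta_k/n$ and $F_k=\alpha bb^\top$, for some $b\in\mathbb R^p$ and $\Im\alpha\le0$.
- An *idle* step has $\zeta_k=\zeta_{k-1}$ and $F_k=0$.

Theorem 1.4 uses only ordinary steps. Let $\iota_k$ be the indicator that step $k$ is not ordinary, and define
$$J_k=\sum_{j\le k}\iota_j,\qquad S_k=\sum_{j\le k}n\eta_j(m_j-m_{j-1}).$$
Fix a small constant $a>0$. We stop at the first time $T$ at which $|S_T|+J_T>an\delta$, and set $T=n$ if there is no such time. Finally, put
$$t_k=y_k^\top H_ky_k,\qquad\bar t_k=\langle H_k\rangle,\qquad s_k=y_k^\top H_k^2y_k,\qquad\bar s_k=\langle H_k^2\rangle,$$
$$u_k=|t_k-\bar t_k|+\eta_k|s_k-\bar s_k| .$$

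**Lemma 4.1 (Bounds up to the stopping time).** For $a$ small enough, the process is well defined up to $T$. If $|S_j|+J_j\le an\delta$ for all $j\le k$, then
$$|m_k-m_0|\le\frac{2a\delta}{\eta_k}\le2a\nu,\qquad\Big|\zeta_k-\Big(1-\frac kn\Big)\Delta+\mathbf i\eta\Big|\le\frac\eta4.\tag{4.3}$$
For $1\le k\le T$, each $G\in\{G_{k-1},H_k,G_k\}$ satisfies $\Im G^{-1}\preceq-\eta_k/2$, and hence
$$|G|_{\rm op}\le\frac2{\eta_k},\qquad G^*G\preceq\frac2{\eta_k}\Im G.\tag{4.4}$$
Moreover, $|H_ke|\le2|G_{k-1}e|$ for every vector $e$, and
$$\langle G_{k-1}^*G_{k-1}\rangle=O(\nu/\eta_k),\qquad\bar t_k=m_{k-1}+O(\rho_k),\qquad|\bar t_k-m_0|\le\nu/2.\tag{4.5}$$
In particular, $|1+\bar t_k|\asymp1$ and $\eta_k|\bar s_k|=O(1)$.

*Proof.* We argue by induction on $k$. Since $m_k-m_0=\sum_{j\le k}(S_j-S_{j-1})/(n\eta_j)$ and the weights increase, Abel summation gives the first bound in (4.3).

The quantity inside the second absolute value equals
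$$\frac1n\sum_{j\le k}(\Delta-\Delta_j)+O\Big(\frac{J_k}n\Big)=\frac{\Delta^2}n\sum_{j\le k}(m_{j-1}-m_0)+O\Big(\frac1n\sum_{j<k}|m_j-m_0|^2+a\delta\Big).$$
By (4.2), the error term is $O(a\delta)=O(a\eta)$. For the main term, write
$$\sum_{j\le k}(m_{j-1}-m_0)=\sum_{j\le k}(S_j-S_{j-1})\,\frac{(k-j)/n}{\eta_k+|\Im\Delta|(k-j)/n}.$$
These weights are monotone and at most $1/|\Im\Delta|$. Abel summation therefore bounds the main term by $O(a\delta/\nu)=O(a\eta)$. This proves (4.3) for small $a$.

If $k\le T$, then (4.3) holds at time $k-1$, and $|\Delta_k|/n\le\eta/4$. Since $\Im F_j\preceq0$ for every $j$, the three imaginary parts have the stated bound. In particular, step $k$ is well defined. The identity $\Im G=-G^*(\Im G^{-1})G$ gives (4.4). The remaining assertions follow from $\Im m_{k-1}=O(\nu)$, Cauchy–Schwarz and
$$H_k-G_{k-1}=\frac{\Delta_k}nH_kG_{k-1}.\tag{4.6}$$
∎

Define
$$\Psi_k=\Theta(L_k)+(n-k)\arg(1+m_0)-n\Im(\zeta_km_0),$$
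$$\xi_k=\eta_k\Big(\frac{\bar s_k}{1+\bar t_k}-\frac{s_k}{1+t_k}\Big),\qquad\chi_k=\arg(1+t_k)-\arg(1+\bar t_k).$$

**Lemma 4.2 (Increments).** For $k\le T$, the variables $\xi_k$ and $\chi_k$ are $O(1)$, and
$$S_k-S_{k-1}=\xi_k+O(\rho_k+\iota_k),$$
$$\Psi_k-\Psi_{k-1}=\chi_k+O(\rho_k+\iota_k+|m_{k-1}-m_0|^2).$$
For $V\in\{\xi_k,\chi_k\}$,
$$|\mathbb E_{k-1}V|+\mathbb E_{k-1}|V|^2=O(\mathbb E_{k-1}u_k^q).$$

*Proof.* Symmetry of $H_k$ and (4.4) give $\eta_k|s_k|\le\eta_k|H_ky_k|^2\le2\Im t_k\le2|1+t_k|$. Thus $\xi_k=O(1)$. Also $|\chi_k|\le\pi$.

At an ordinary step, Sherman–Morrison and (4.6) give
$$n(m_k-m_{k-1})=\Delta_k\langle H_kG_{k-1}\rangle-\frac{s_k}{1+t_k}.$$
By (4.4)–(4.6), $\langle H_kG_{k-1}\rangle=\bar s_k+O(\rho_k/\eta_k)$ and $\Delta_k=(1+\bar t_k)^{-1}+O(\rho_k)$. This proves the first identity.

For the second, $\Theta(L_k)-\Theta(H_k^{-1})=\arg(1+t_k)$, while
$$\Theta(H_k^{-1})-\Theta(L_{k-1})=\Im\operatorname{Tr}\log\Big(I_p-\frac{\Delta_k}nG_{k-1}\Big)=-\Im(\Delta_km_{k-1})+O(\rho_k).$$
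Consequently,
$$\Psi_k-\Psi_{k-1}=\arg(1+t_k)-\arg(1+m_0)-\Im\frac{m_{k-1}-m_0}{1+m_{k-1}}+O(\rho_k).$$
Expanding $\arg(1+m_0)$ about $m_{k-1}$ cancels the linear term, and (4.5) completes the estimate.

At an idle step, both increments are clearly $O(1)$. The same holds at a substitution, by Lemma 3.2(i) applied to $H_k^{-1}$ and $L_k$.

Finally, let $\ell$ be the first-order Taylor term of $V$ in $t_k-\bar t_k$ and $\eta_k(s_k-\bar s_k)$. Its coefficients are bounded and $\mathcal F_{k-1}$-measurable, so $\mathbb E_{k-1}\ell=0$. Taylor's formula for small $u_k$, and boundedness of $V$ otherwise, give
$$|V-\ell|=O(u_k\wedge u_k^2),\qquad|V|^2=O(1\wedge u_k^2).$$
Both bounds are $O(u_k^q)$. ∎

Call a sequence of nonnegative $\mathcal F_{k-1}$-measurable variables $v_k$ a *majorant* if
$$\mathbb E_{k-1}[u_k^q+\iota_k]\le v_k\quad\text{on }\{k\le T\}.$$
When all steps are ordinary, (3.1) and (4.4) show that $v_k=C(\varepsilon_q/\eta_k)^q$ is a majorant. By (4.2) and Hölder's inequality, it satisfies
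$$\sum_kv_k=O\big(n\varepsilon_q^q\delta^{-q/2}\big).\tag{4.7}$$

**Proposition 4.3 (Counting estimate).** Under (4.1), for every adapted choice of steps and every majorant,
$$\mathbb P\big(|N(E)-\tilde N(E)|>Cn\delta\big)\le Ce^{-cn\delta}+\mathbb P\Big(\sum_{k\le T}v_k>cn\delta\Big).$$

*Proof.* Let $a'$ be a constant much smaller than $a$. Apply Theorem A.2 to the martingale parts of the stopped sums of $\Re\xi_k$, $\Im\xi_k$, $\chi_k$ and $\iota_k$. On the event $\{\sum_{k\le T}v_k\le a'n\delta\}$, Lemma 4.2 shows that their drifts and predictable variances are $O(a'n\delta)$. After removing an event of probability $Ce^{-cn\delta}$, all these partial sums are therefore $O(a'n\delta)$. Hence
$$|S_T|+J_T=O(a'n\delta+\log n)\le an\delta,$$
provided that $a'$ is small and the constant $C$ in (4.1) is large.

Thus the threshold is never crossed, $T=n$, and (4.3) holds at time $n$. Lemma 4.2, (4.2) and (4.3) give $\Psi_n=\Psi_0+O(n\delta)$.

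The matrix $L_n-(A+\zeta_n)$ has rank at most $2J_n=O(n\eta\nu)$. By Lemma 3.2(i) and (4.3),
$$\Theta(A+\zeta_n)=\Theta(L_n)+O(n\delta),\qquad\langle(A+\zeta_n)^{-1}\rangle=m_0+O(\nu).$$
Lemma 3.2(ii) now yields, on the event under consideration,
$$\pi N(E)=-\Psi_n+O(n\delta)=-\Psi_0+O(n\delta).\tag{4.8}$$

It remains to identify the deterministic number $\Psi_0$. Apply (4.8), with ordinary steps and the same $\eta$ and $\delta$, to $ln$ centered Gaussian columns with covariance $\Sigma\otimes I_l$. This leaves $m_0$ and $\Delta$ unchanged and multiplies $\Psi_0$ by $l$. As $l\to\infty$, the corresponding $\varepsilon_q$ tends to zero, so (4.7) shows that (4.8) holds with probability tending to one. Dividing by $l$ and using Theorem A.1(i), we obtain $\pi\tilde N(E)=-\Psi_0+O(n\delta)$. ∎

### 4.2. The uniform comparison

*Proof of Theorem 1.4.* Since $\varepsilon_q$ is nondecreasing in $q$, we may assume that $q\le2$. Take
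$$\delta=C\Big(\varepsilon_q^{\gamma_q}+\frac{\log n}n\Big)$$
with $C$ large. If $\delta>c$, the claim follows from $|N-\tilde N|\le p$.

Otherwise, use ordinary steps. By (4.7), $\sum_kv_k\le cn\delta$. Choose at most $p+1$ points of $\mathcal I$, including its endpoints, such that $\tilde N$ increases by at most one between consecutive points. By Proposition 4.3, with probability at least $1-n^{-2}$, we have $|N-\tilde N|=O(n\delta)$ at all these points.

Monotonicity extends the bound to $\mathcal I$. It also extends it to the rest of $[0,\infty)$, because $(p-n)_+\le N\le p$ there and $\tilde N$ takes these two values at the endpoints of $\mathcal I$. Both functions vanish on $(-\infty,0)$. Taking expectations completes the proof. ∎

### 4.3. Energies where the density is bounded below

The estimate (4.7) used $|H_k|_{\rm op}=O(1/\eta_k)$. We now replace this by a quantity whose mean square is $O(1/\eta_k)$.

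**Lemma 4.4 (A weight for the operator modulus).** Let $1\le q\le2$. For each $k$, there is a deterministic real positive semidefinite matrix $\Lambda_k$ of trace one such that, for every complex symmetric $B$,
$$\|y_k^\top By_k-\langle B\rangle\|_{L^q}=O\big(\varepsilon_q|B\Lambda_k^{1/2}|_{\rm HS}\big).$$

*Proof.* On real matrices, compose the map $B\mapsto y_k^\top By_k-\langle B\rangle$ with a linear isometry of its range into $L^1$, given by Theorem A.3(i). Extend the result complex-linearly to a map $\mathcal T:\mathbb C^{p\times p}\to L^1$. Its norm is $O(\varepsilon_q)$ by (3.1).

Apply Theorem A.3(ii) to the bilinear form $(B,h)\mapsto\int(\mathcal TB)h$ on $\mathbb C^{p\times p}\times L^\infty$, and take the supremum over $\|h\|_\infty\le1$. For real symmetric $B$, this gives
$$\|y_k^\top By_k-\langle B\rangle\|_{L^q}^2=O\big(\varepsilon_q^2\operatorname{Tr}(\Lambda_kB^2)\big),$$
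where $\Lambda_k$ is the entrywise real part of the density matrix of $(\varphi_1+\varphi_2)/2$. A complex symmetric $B$ is handled through its real and imaginary parts. ∎

Assume now that $\tilde f(E)\ge\kappa^{-1}$. Then $\nu\asymp1$ and $\eta_k\asymp\eta+1-k/n$. Define
$$\theta_k=c\,\eta_k^{(2-q)/12}\quad\text{if }q<2,\qquad\theta_k=\frac c{\log n}\quad\text{if }q=2,$$
where $c$ is small enough that $\theta_k\le1\wedge(\nu/4)$.

At step $k\le T$, call $y\in\mathbb R^p$ *bad* if $|y^\top H_ky-\bar t_k|>\theta_k$, and *good* otherwise. Put
$$K(y)=1+\frac2\nu|y^\top H_ky|,\qquad w_k=\mathbb E_{k-1}\big[K(y_k)\mathbf 1_{\rm bad}(y_k)\big].$$
The following rule discards bad columns and restores their mean contribution by rare substitutions.

1. If $w_k>\theta_k$, the step is idle.
2. Otherwise, with probability $w_k$ and independently of $y_k$, draw $y'$ from the law of $y_k$ weighted by $K\mathbf 1_{\rm bad}/w_k$. Substitute $F_k=\alpha bb^\top$, where
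$$b=\frac{y'}{\sqrt{K(y')}},\qquad\alpha=\frac1{1+\bar t_k-b^\top H_kb}.$$
3. With the remaining probability $1-w_k$, take an ordinary step if $y_k$ is good, and substitute $F_k=0$ if it is bad.

In case 2, $|b^\top H_kb|<\nu/2\le\Im\bar t_k$, so $\Im\alpha<0$, as required. The choice of $\alpha$ makes the Sherman–Morrison formula read
$$G_k=H_k-\frac{H_kbb^\top H_k}{1+\bar t_k}.\tag{4.9}$$

**Lemma 4.5 (Directional bound for the corrected process).** For every deterministic $e\in\mathbb R^p$ and every $k\in[n]$,
$$\mathbb E\big[\mathbf 1_{k\le T}|H_ke|^2\big]=O(|e|^2/\eta_k).$$

*Proof.* Suppose that $k\le T$ and $w_k\le\theta_k$. In case 2, the weight $K$ in the law of $y'$ cancels the normalization of $b$. Thus (4.9) and $\mathbb E[y_ky_k^\top]=I_p/n$ give
$$\mathbb E_{k-1}G_k=H_k-\frac{H_k^2}{n(1+\bar t_k)}+\mathbb E_{k-1}\Big[\mathbf 1_{\rm good}(y_k)\Big(\frac1{1+\bar t_k}-\frac{1-w_k}{1+t_k}\Big)H_ky_ky_k^\top H_k\Big].$$
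For good $y_k$, the scalar in parentheses is $O(\theta_k)$. The quadratic form of the last term at $e$ is therefore $O(\theta_k|H_ke|^2/n)$.

By (4.6), the sum of the first two terms differs from $G_{k-1}$ by
$$\frac1n\Big(\Delta_k-\frac1{1+\bar t_k}\Big)H_kG_{k-1}-\frac{\Delta_k}{n^2(1+\bar t_k)}H_k^2G_{k-1}.$$
By Lemma 4.1 and symmetry, the quadratic form of this matrix at $e$ is $O(|G_{k-1}e|^2/(n^2\eta_k))$.

Set $W_k=\Im(e^\top G_ke)\ge0$. Using (4.4), we obtain
$$\mathbb E_{k-1}W_k\le\Big(1+\frac{C\theta_k}{n\eta_k}+\frac C{n^2\eta_k^2}\Big)W_{k-1}.$$
This inequality also holds at idle steps. By (4.2) and the choice of $\theta_k$, the product of these factors over $k$ is $O(1)$. Since $\eta_0\asymp1$, we have $W_0=O(|e|^2)$, and hence $\mathbb EW_{k\wedge T}=O(|e|^2)$ for every $k$. Finally, Lemma 4.1 gives $\mathbf 1_{k\le T}|H_ke|^2\le8W_{(k-1)\wedge T}/\eta_k$. ∎

*Proof of Theorem 1.5.* Put $\sigma_k=\mathbf 1_{k\le T}|H_k\Lambda_k^{1/2}|_{\rm HS}$. Lemma 4.5, applied to the columns of $\Lambda_k^{1/2}$, gives $\mathbb E\sigma_k^2=O(1/\eta_k)$. Lemma 4.4, applied conditionally to $H_k$ and $H_k^2$, gives
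$$\mathbb E_{k-1}u_k^q=O\big((\varepsilon_q\sigma_k)^q\big)\quad\text{on }\{k\le T\}.$$

If $y_k$ is bad, then $u_k>\theta_k$ and $K(y_k)=O(1+u_k)=O((u_k/\theta_k)^q)$. Therefore
$$\mathbb E_{k-1}\iota_k\le\mathbf 1_{w_k>\theta_k}+2w_k\le\frac{3w_k}{\theta_k}=O\big((\varepsilon_q\sigma_k)^q\theta_k^{-3}\big).$$
Thus $v_k=C(\varepsilon_q\sigma_k)^q\theta_k^{-3}$ is a majorant. By Minkowski's inequality,
$$\Big\|\sum_kv_k\Big\|_{L^{2/q}}=O\Big(\varepsilon_q^q\sum_k\eta_k^{-q/2}\theta_k^{-3}\Big)=O(nB_q),$$
where $B_q=\varepsilon_q^q$ for $q<2$ and $B_2=\varepsilon_2^2\log^4n$. For $q<2$, we used that the total exponent of $1/\eta_k$ is $(2+q)/4<1$.

Proposition 4.3 and Markov's inequality now give, for every $\delta$ satisfying (4.1),
$$\mathbb P\big(|N(E)-\tilde N(E)|>Cn\delta\big)\le Ce^{-cn\delta}+C(B_q/\delta)^{2/q}.$$
Because $|N-\tilde N|\le p$, this bound extends to $\delta>c$ after changing the constants. Integrating it gives $O(nB_q+\log n)$ for $q<2$, and $O(nB_2\log n+\log n)$ for $q=2$. ∎

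*Proof of Proposition 1.6.* Take $x=\sqrt r\,g$, with $g$ standard Gaussian in $\mathbb R^p$ and independent of $r$. Let $r=1+L$ with probability $\varpi$, and $r=1-b$ otherwise, where $b=L\varpi/(1-\varpi)$. Here $L$ is a large constant, and $\varpi=c'\varepsilon^q$ with $c'$ small in terms of $L$. As in (2.1),
$$\varepsilon_q=O(n^{-1/2}+L\varpi^{1/q})\le\varepsilon .$$

The sample matrix differs from $1-b$ times a standard Wishart matrix by a matrix of expected rank at most $n\varpi$. The Marchenko–Pastur density is bounded below near $1$. Applying Theorem 1.5 to the Wishart matrix at the energy $1/(1-b)$, we obtain
$$\mathbb EN(1)\ge\tilde N\Big(\frac1{1-b}\Big)-n\varpi-e_n\ge\tilde N(1)+(cL-1)n\varpi-e_n .$$
Here $e_n=O(n^{1-q/2})$ for $q<2$, and $e_n=O(\log^5n)$ for $q=2$. Choose $L$ with $cL\ge3$. The assumed lower bound on $\varepsilon$ ensures that $e_n\le n\varpi$, which proves the claim. ∎

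## Appendix A. Auxiliary results

**Theorem A.1 (The deformed Marchenko–Pastur law [MP67, Sil95, SB95, SC95]).** For $\Im z>0$, let $\Delta^z$ be the unique solution of
$$\Delta^z=\big(1+\langle\Sigma(\Delta^z\Sigma-z)^{-1}\rangle\big)^{-1}$$
with $\Im(-\Delta^z/z)>0$, and put $\tilde G^z=(\Delta^z\Sigma-z)^{-1}$.

(i) For $ln$ independent $\mathcal N(0,\Sigma\otimes I_l)$ columns, the empirical spectral measure converges weakly in probability to $\tilde\mu$ as $l\to\infty$.

(ii) The measure $\tilde\mu$ has mass $(1-n/p)_+$ at zero. On $(0,\infty)$, it has a continuous density $\tilde f$ supported in
$$\mathcal I=\big[\kappa^{-1}(1-\sqrt{p/n})^2,\ \kappa(1+\sqrt{p/n})^2\big].$$
For $E>0$, the limit $\Delta^E=\lim_{z\to E}\Delta^z$ exists, and $-\Im\Delta^E=\pi\frac pnE\tilde f(E)$.

(iii) For real symmetric $D$ and $\Im z>0$, the equation $m=\langle(D+(1+m)^{-1}-z)^{-1}\rangle$ has exactly one solution with $\Im m>0$. This solution is holomorphic in $z$.

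**Theorem A.2 (Freedman's inequality [Fre75]).** Let $(M_k)$ be a real martingale with $M_0=0$, increments bounded by $b$, and predictable quadratic variation $(V_k)$. For $x,V>0$,
$$\mathbb P\big(\exists k:\ |M_k|\ge x,\ V_k\le V\big)\le2\exp\Big(-\frac{x^2}{2(V+bx)}\Big).$$

**Theorem A.3 (Embedding and factorization).**

(i) [BDK66] For $1\le q\le2$, every finite-dimensional subspace of a real $L^q$ space embeds linearly and isometrically into a real $L^1$ space.

(ii) (Noncommutative Grothendieck inequality [Pis78, Haa85].) For every bounded bilinear form $V$ on a product of two $C^*$-algebras, there are states $\varphi_1,\varphi_2$ on the first and $\psi_1,\psi_2$ on the second such that, for all $x,y$,
$$|V(x,y)|\le\|V\|\big(\varphi_1(x^*x)+\varphi_2(xx^*)\big)^{1/2}\big(\psi_1(y^*y)+\psi_2(yy^*)\big)^{1/2}.$$
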